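\documentclass[a4paper,fleqn,10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\R}{\mathbf{R}}
\newcommand{\RP}{\mathbf{RP}}
\newcommand{\PGL}{\mathbf{PGL}(d)}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ac}{\mathcal{A}_d^k}
\newcommand{\Nc}{\mathcal{N}_d^k}
\newcommand{\as}{\mathfrak{a}_d^k}
\newcommand{\fs}{\mathfrak{f}_d^k}
\newcommand{\ns}{\mathfrak{n}_d^k}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Manifolds of Projective Shapes from One Linear Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A projective shape is a configuration of $k$ labeled points in $\RP^d$, considered up to projective transformations.
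For $d\geq1$ and $k\geq d+3$, Hotz, Kelma and Kent showed that the shapes with trivial isotropy group form a differentiable T1 manifold of dimension $d(k-d-2)$.
They also showed that, given integers $1\leq n_1<\dots<n_d$, the shapes with at most $n_j$ points in each $(j-1)$-dimensional projective subspace form an open Hausdorff submanifold of it exactly when $n_j+n_{d+1-j}<k$ for all $j$.
We give short, self-contained proofs of both theorems.
They rest on the equation $DP=QB$ relating two configuration matrices, which is linear in the diagonal matrix $D$ and the square matrix $B$.
Cramer's rule, applied to part of this equation, gives rational charts, and the rank--nullity theorem, applied to a singular solution, gives the Hausdorff property.
\end{abstract}

\section{Introduction}

An uncalibrated camera determines a configuration of $k$ points, or landmarks, in $\RP^d$ only up to the group $\PGL$ of projective transformations.
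Data of this kind therefore lie in the projective shape space $\as=(\RP^d)^k/\PGL$.
This quotient is not Hausdorff, so one has to pass to a subspace before measuring distances between shapes.

Hotz, Kelma and Kent \cite{HKK} found a family of suitable subspaces.
For $d\geq 1$ and $k\geq d+3$, the two theorems of their paper say the following.
\begin{enumerate}[label=(\alph*)]
\item The free shapes, i.e.\ those with trivial isotropy group, form a differentiable T1 manifold $\fs$ of dimension $d(k-d-2)$ \cite[Theorem~5.8]{HKK}.
\item Fix integers $1\leq n_1<\dots<n_d$, and allow at most $n_j$ landmarks in any projective subspace of dimension $j-1$.
For the resulting space of shapes, being Hausdorff, lying in $\fs$, and being an open Hausdorff submanifold of $\fs$ are each equivalent to the inequalities $n_j+n_{d+1-j}<k$, $1\leq j\leq d$ \cite[Theorem~7.1]{HKK}.
\end{enumerate}
Statement (b) is their main result, and it builds on (a).

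The original proof of (a) passes through splittable configurations, edge-colored graphs and their spanning trees.
That of (b) adds a classification of the pairs of shapes which cannot be separated, obtained from singular value decompositions and a comparison of speeds of convergence.
The purpose of this article is to prove (a) and (b) without these steps.
Equality of two shapes is expressed by a homogeneous linear system, and we work with all of its solutions, including those which are not group elements.
Beyond the definition of the quotient topology, only elementary linear algebra is needed.

We fix notation in Section~\ref{notation}, illustrate the method for four landmarks on a line in Section~\ref{case14}, and discuss earlier work in Section~\ref{approaches}.
The proofs, which do not depend on Sections~\ref{case14} and~\ref{approaches}, follow.
Section~\ref{free} establishes (a), Section~\ref{hausdorff} gives a common obstruction to separation and to freeness, and Section~\ref{numbers} establishes (b).

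\section{Preliminaries and notation}\label{notation}

Throughout, $d\geq1$ and $k\geq d+3$.
Using homogeneous coordinates, a \emph{configuration} is a real $k\times(d+1)$ matrix $P$ none of whose rows $P_{i\cdot}$ vanishes.
The configurations form an open set $\Ac\subseteq\R^{k\times(d+1)}$.
For $I\subseteq\{1,\dots,k\}$ we write $I^c$ for its complement and $P_I$ for the submatrix of the rows indexed by $I$, with $\rk P_\emptyset=0$.

By a \emph{pair} $(D,B)$ we mean a real diagonal $k\times k$ matrix $D$ together with a real $(d+1)\times(d+1)$ matrix $B$; either may be singular.
The pairs form a vector space of dimension
\begin{equation*}
m=k+(d+1)^2 .
\end{equation*}
A pair is \emph{invertible} if both $D$ and $B$ are, and \emph{scalar} if it is a multiple of $\one=(\Id_k,\Id_{d+1})$.

The \emph{shape} of $P$ is the orbit $[P]=\{DPB:(D,B)\text{ invertible}\}$, and $\as$ is the set of shapes with the quotient topology.
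As for any action by homeomorphisms, the projection $\pi:\Ac\to\as$ is open.
Hence $\as$ is second countable.

Two configurations $P,Q$ have the same shape if and only if
\begin{equation}\label{main}
DP=QB
\end{equation}
has an invertible solution $(D,B)$.
We regard \eqref{main} as a homogeneous linear system in $m$ unknowns, with one equation for each of the $k(d+1)$ matrix positions.

A configuration $P$ is \emph{free} if its isotropy group in $\PGL$ is trivial, i.e., if $B$ is a multiple of $\Id_{d+1}$ for every invertible solution of $DP=PB$.
Since $DP=\lambda P$ implies $D=\lambda\Id_k$, this says that every invertible solution is scalar.
The space of shapes of free configurations is denoted by $\fs$.

A space is \emph{T1} if its points are closed.
As in \cite{HKK}, a \emph{differentiable manifold} is a second countable space with a smooth atlas; it need not be Hausdorff.

\section{The case $d=1$, $k=4$}\label{case14}

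For four landmarks in $\RP^1$, the system \eqref{main} has eight equations and eight unknowns.
Both of our uses of it can already be seen here.

First, let $P$ have rows $(1,0),(0,1),(1,1),(x,1)$, and let the first three landmarks of $Q$ be distinct.
Discard the equation at the position of $x$.
The six equations from the first three rows determine $B$ up to a factor, as the transformation taking the first three landmarks of $Q$ to those of $P$.
The seventh determines $D_{44}$, which is non-zero unless the first and last landmarks of $Q$ coincide.
Apart from that case, $D^{-1}QB$ agrees with $P$ in seven positions, and its remaining entry is a cross ratio of $Q$.
So a chart arises from solving part of \eqref{main}.

Second, consider
\begin{equation*}
P=\begin{pmatrix}1&0\\1&0\\0&1\\1&1\end{pmatrix}
\quad\text{and}\quad
Q=\begin{pmatrix}1&1\\1&0\\0&1\\0&1\end{pmatrix},
\end{equation*}
whose shapes are distinct but have no disjoint neighborhoods \cite[Example~6.2]{HKK}.
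Here \eqref{main} has the singular solution $D=\diag(1,1,0,0)$, $B=\diag(1,0)$.
The two coinciding landmarks of $P$ lie in the image of $B$, and those of $Q$ lie in its kernel.
So a singular solution locates the coincidences that prevent separation.

\section{Previous approaches}\label{approaches}

Mardia and Patrangenaru \cite{MP} obtained charts by moving a projective frame, i.e.\ $d+2$ landmarks in general position, to a standard frame.
Kent and Mardia \cite{KM} worked instead with the Tyler regular shapes, see Example~\ref{tyler}.
Manifolds of configurations on the projective line were studied by Arocha, Bracho and Montejano \cite{ABM}.

The closest work is \cite{HKK}, to which both theorems and the matrix setting are due.
Since a free configuration need not contain a frame, its authors characterize freeness by the connectedness of a graph, and use spanning trees to define pseudo-frames \cite[Propositions~5.5--5.7]{HKK}.
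For separation they analyze sequences with $D_nP_n=Q_nB_n$ and derive a block form for the limits \cite[Proposition~6.1]{HKK}.
A singular solution of \eqref{main} appears early in that analysis; we will see that its existence already suffices.
The degeneration used in Section~\ref{numbers} is taken from \cite[Proposition~5.3]{HKK}.
The topology of $\as$ is also treated in Kelma's thesis \cite{Kel}, whose proofs we have not been able to consult.

Several of our ingredients are familiar elsewhere.
Solving linear equations for a projective transformation is the direct linear transformation of computer vision \cite[Section~4.1]{HZ}.
Dividing points between the image and the kernel of a singular matrix is the idea behind Furstenberg's lemma \cite{Fur}.
Deducing separation from the absence of non-zero homomorphisms, and triviality of automorphisms from Schur's lemma, is standard for vector bundles and quiver representations \cite{Nor,DMR}.
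In particular, Das, Manikandan and Raghavendra \cite{DMR} show that complex Schur representations form a possibly non-Hausdorff manifold, in which those stable for a given weight form a Hausdorff subset.
Stability for a weight does not account for all the spaces in (b), see Example~\ref{tyler}.

Finally, transversals to orbits obtained by fixing some matrix entries go back to Arnold \cite{Arn}, and were constructed for all quiver representations by Garc\'{\i}a-Planas and Sergeichuk \cite[Section~2]{GS}.
To turn a transversal into a chart one ordinarily needs the inverse function theorem, and a further argument that nearby orbits meet it only once.
Our observation is that, because $D$ is diagonal, moving a configuration into such a transversal is a linear problem.
Existence, uniqueness and smoothness then come together from Cramer's rule.

\section{The manifold of free shapes}\label{free}

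We first show that every shape near a free one has a unique representative with certain prescribed entries.

\begin{proposition}\label{normal}
Let $P$ be a free configuration.
Then there are an affine subspace $X\subseteq\R^{k\times(d+1)}$ of dimension $d(k-d-2)$ and an open neighborhood $U\subseteq\Ac$ of $P$ such that
\begin{enumerate}[label=(\roman*)]
\item $U$ is a union of free orbits;
\item for each $Q\in U$, the orbit $[Q]$ meets $X$ in exactly one point $\sigma(Q)$, and $\sigma$ is a rational map without poles on $U$.
\end{enumerate}
\end{proposition}

\begin{proof}
Any solution of $DP=PB$ becomes invertible after adding a large multiple of $\one$.
As $P$ is free, the solutions are therefore exactly the scalar pairs, and the system has rank $m-1$.
Choose a set $S$ of $m-1$ matrix positions whose equations are linearly independent, and let $X$ consist of the matrices which agree with $P$ on $S$.
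Then
\begin{equation*}
\dim X=k(d+1)-(m-1)=d(k-d-2).
\end{equation*}

For an arbitrary configuration $Q$, keep only the corresponding equations of \eqref{main}:
\begin{equation}\label{reduced}
(DP-QB)_{il}=0\quad\text{for all }(i,l)\in S.
\end{equation}
The coefficient matrix of this system has size $(m-1)\times m$.
By Cramer's rule, its maximal minors, taken with alternating signs, form a solution $(D_Q,B_Q)$ which is polynomial in $Q$.
This solution spans the solution space if that space is a line, and vanishes otherwise.
Put
\begin{equation*}
U=\bigl\{Q\in\Ac:\det D_Q\cdot\det B_Q\neq0\bigr\}.
\end{equation*}
Thus $U$ is open, and $Q\in U$ if and only if the solution space of \eqref{reduced} is a line spanned by an invertible pair.
In particular, $P\in U$.

Both claims now follow from the fact that an invertible diagonal factor does not change which entries of a matrix vanish.

(i) For an invertible pair $(E,C)$ we have
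\begin{equation*}
(ED)P-(EQC)(C^{-1}B)=E(DP-QB).
\end{equation*}
So $(D,B)\mapsto(ED,C^{-1}B)$ is an isomorphism from the solution space of \eqref{reduced} for $Q$ to that for $EQC$, and it preserves invertibility.
Hence $U$ is a union of orbits.
If $EQC=Q\in U$, then $C^{-1}B_Q$ is a multiple of $B_Q$, so $C$ is a multiple of $\Id_{d+1}$.
Hence $Q$ is free.

(ii) The elements of $[Q]$ are the matrices $D^{-1}QB$ with $(D,B)$ invertible.
Since $P-D^{-1}QB=D^{-1}(DP-QB)$, such a matrix lies in $X$ if and only if $(D,B)$ solves \eqref{reduced}.
For $Q\in U$ this means that $(D,B)$ is a non-zero multiple of $(D_Q,B_Q)$, and all these multiples give the same matrix
\begin{equation*}
\sigma(Q)=D_Q^{-1}\,Q\,B_Q .\qedhere
\end{equation*}
\end{proof}

The entries of $\sigma(Q)$ outside $S$ serve as coordinates.

\begin{theorem}[{\cite[Theorem~5.8]{HKK}}]\label{manifold}
For $d\geq1$ and $k\geq d+3$, the space $\fs$ is open in $\as$ and is a differentiable T1 manifold of dimension $d(k-d-2)$.
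\end{theorem}

\begin{proof}
Let $P$ be free, and take $X,U,\sigma$ from Proposition~\ref{normal}.
Then $\pi(U)\subseteq\fs$ is an open neighborhood of $[P]$ in $\as$.
Being continuous and constant on orbits, $\sigma$ induces a continuous map from $\pi(U)$ to the open subset $U\cap X$ of $X$.
Its inverse is the restriction of $\pi$, so it is a chart.
The transition to a second such chart, given by $X',U',\sigma'$, is the restriction of $\sigma'$ to $U\cap U'\cap X$, hence smooth.
Finally, $\fs$ is second countable, and every locally Euclidean space is T1.
\end{proof}

A function $f$ on an open subset of $\fs$ is smooth in these charts if and only if $f\circ\pi$ is smooth, because $f\circ\pi=(f\circ\pi)|_X\circ\sigma$ on the relevant part of $U$.
So we have obtained the usual differentiable structure of a quotient, independently of the choices of $S$.

\begin{example}
Let $d=3$, $k=7$, and let $P$ have rows $e_1,e_2,e_3,e_4,e_1+e_2,e_1+e_3,e_1+e_4$, where the $e_i$ are the standard basis vectors.
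This is the free configuration without a frame from \cite[Figure~1]{HKK}.
In $DP=PB$, the $16$ equations from the first four rows give $B=\diag(D_{11},\dots,D_{44})$.
The six equations at the other non-zero entries of $P$ then make all $D_{ii}$ equal.
These $22=m-1$ positions may be taken as $S$, and the remaining six carry the coordinates.
\end{example}

\section{Hausdorff subsets}\label{hausdorff}

A failure of separation and a failure of freeness both produce a singular solution of \eqref{main}, and hence the same kind of degeneracy.

\begin{proposition}\label{obstruction}
Let $P,Q$ be configurations, and suppose that either
\begin{enumerate}[label=(\roman*)]
\item $[P]$ and $[Q]$ are distinct but have no disjoint open neighborhoods in $\as$, or
\item $P=Q$ and $P$ is not free.
\end{enumerate}
Then there are $j\in\{1,\dots,d\}$ and $I\subseteq\{1,\dots,k\}$ with $\rk P_I\leq j$ and $\rk Q_{I^c}\leq d+1-j$.
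\end{proposition}

\begin{proof}
We first find a solution of \eqref{main} which is neither zero nor invertible.
In case (i), no solution is invertible.
If zero were the only solution, some $m\times m$ minor of the coefficient matrix would be non-zero.
It would remain so as $P$ and $Q$ vary in small open neighborhoods $V$ and $W$, making the open sets $\pi(V)$ and $\pi(W)$ disjoint, a contradiction.
In case (ii), take a non-scalar solution $(D,B)$ and subtract $D_{11}\one$ from it.

Now let $(D,B)$ be a solution which is neither zero nor invertible.
Row by row, \eqref{main} reads
\begin{equation*}
D_{ii}P_{i\cdot}=Q_{i\cdot}B .
\end{equation*}
No row of $P$ or $Q$ vanishes, so $B=0$ would force $D=0$, and an invertible $B$ would force $D$ to be invertible.
Thus $j=\rk B$ lies in $\{1,\dots,d\}$.
Let $I=\{i:D_{ii}\neq0\}$.
For $i\in I$, the row $P_{i\cdot}$ lies in the image of $v\mapsto vB$, which has dimension $j$.
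For $i\notin I$, the row $Q_{i\cdot}$ lies in the kernel, which has dimension $d+1-j$.
\end{proof}

\section{Subspaces bounded by projective subspace numbers}\label{numbers}

Following \cite{HKK}, we call a vector $n=(n_1,\dots,n_d)$ of integers with $1\leq n_1<\dots<n_d$ a vector of \emph{projective subspace numbers}.
Strict monotonicity gives
\begin{equation}\label{monotone}
j\leq n_j\quad\text{and}\quad n_j+y\leq n_{j+y}\qquad\text{for }1\leq j\leq j+y\leq d .
\end{equation}
Let $\Nc(n)$ be the set of configurations $P$ for which $\rk P_I\leq j$ implies $|I|\leq n_j$, for all $I$ and all $1\leq j\leq d$.
It is a union of orbits.
It is also open, being defined by the conditions that any $n_j+1$ rows have rank greater than $j$.
Hence $\ns(n)=\pi\bigl(\Nc(n)\bigr)$ is open in $\as$.

\begin{theorem}[{\cite[Theorem~7.1]{HKK}}]\label{criterion}
Let $d\geq1$, $k\geq d+3$ and $1\leq n_1<\dots<n_d$ be integers.
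Then each of the following conditions implies the other three:
\begin{enumerate}[label=(\roman*)]
\item the space $\ns(n)$ is Hausdorff;
\item every shape in $\ns(n)$ is free;
\item the space $\ns(n)$ is an open submanifold of $\fs$ and is Hausdorff;
\item $n_j+n_{d+1-j}<k$ for $j=1,\dots,d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (iv).
If some $P,Q\in\Nc(n)$ satisfied either hypothesis of Proposition~\ref{obstruction}, we would obtain
\begin{equation*}
k=|I|+|I^c|\leq n_j+n_{d+1-j}<k .
\end{equation*}
So the open set $\ns(n)$ is Hausdorff and lies in $\fs$, and (iii) follows from Theorem~\ref{manifold}.
Clearly (iii) implies (i) and (ii).

It remains to show that (i) and (ii) both fail if $n_j+n_{j'}\geq k$ for some $j,j'\in\{1,\dots,d\}$ with $j+j'=d+1$.
Write $k=a+b$ with integers $0\leq a\leq n_j$ and $0\leq b\leq n_{j'}$.
As $a+b>j+j'$, we may assume by symmetry that $a>j$.
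For $t\in\R$ put
\begin{equation*}
P(t)=\begin{pmatrix}P_1&tY\\0&P_2\end{pmatrix},
\qquad P_1\in\R^{a\times j},\quad Y\in\R^{a\times j'},\quad P_2\in\R^{b\times j'},
\end{equation*}
where $(P_1\;Y)$ and $P_2$ are the Vandermonde matrices with $i$-th row $(1,i,i^2,\dots)$.
The lower blocks are absent if $b=0$.

We check that $P(0)\in\Nc(n)$.
A set of $x$ upper and $y$ lower rows of $P(0)$ has rank $r=\min(x,j)+\min(y,j')$, and it suffices to show $x+y\leq n_r$ whenever $1\leq r\leq d$.
If $x\leq j$ and $y\leq j'$, then $x+y=r\leq n_r$.
If $x>j$, then $r\leq d$ forces $r=j+y$, and $x+y\leq n_j+y\leq n_r$ by \eqref{monotone}.
The case $y>j'$ is symmetric.

Now, for all $s,t\in\R$,
\begin{equation*}
\begin{pmatrix}\Id_a&0\\0&t\Id_b\end{pmatrix}P(st)=P(s)\begin{pmatrix}\Id_j&0\\0&t\Id_{j'}\end{pmatrix}.
\end{equation*}
Taking $s=0$ and $t=2$ shows that $P(0)$ is not free, so (ii) fails.
Taking $s=1$ shows that $[P(t)]=[P(1)]$ for all $t\neq0$.
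Letting $t\to0$, we see that $[P(1)]$ lies in every open neighborhood of $[P(0)]$, and in particular in $\ns(n)$.
These two shapes are distinct, since the first $a$ rows have rank $j$ in $P(0)$ and rank $\min(a,d+1)>j$ in $P(1)$.
Thus $\ns(n)$ is not T1, and (i) fails.
\end{proof}

\begin{example}\label{tyler}
A configuration is Tyler regular \cite{KM} if, for $1\leq j\leq d$, every $j$-dimensional linear subspace contains less than the fraction $\frac{j}{d+1}$ of its rows.
This is the case $n_j=\bigl\lceil\frac{jk}{d+1}\bigr\rceil-1$, which satisfies (iv).
So the Tyler regular shapes form a differentiable Hausdorff manifold, as noted in \cite{HKK}.

Counting the rows with positive weights gives the usual notion of stability for a weight.
For $d=2$ and $k=6$, the vector $n=(1,4)$ also satisfies (iv), but no weight makes all of $\mathcal{N}_2^6(n)$ stable: the four heaviest landmarks may be collinear, and they carry at least two thirds of the total weight.
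\end{example}

\section{Discussion}

Both theorems of \cite{HKK} have been derived from the linear system $DP=QB$.
At a free configuration, a maximal independent subset of its equations defines a chart, with no distinction between configurations with and without a frame.
Under the inequalities $n_j+n_{d+1-j}<k$, every non-zero solution for two configurations in $\Nc(n)$ is invertible, and this one fact gives both freeness and the Hausdorff property.
The argument uses neither the inverse function theorem nor a slice or quotient manifold theorem.

The longer route in \cite{HKK} yields further information which the two theorems do not require and which we have not reproved: the homeomorphism type of the set of shapes sharing a pseudo-frame, and the exact block form of two shapes that cannot be separated.
We have also not addressed the question, raised there, of finding suitable complete Riemannian metrics on the manifolds $\ns(n)$.

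\end{document}
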